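# Scale Invariant Monte Carlo Control under Inexact Linear Function Approximation: The Price of Learning from Episodes is $d^{3/4}$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study control from sampled episodes of length $H$ when $d$ features approximate the action values of every policy only up to an error $\zeta$. With a simulator, the smallest loss attainable from polynomially many samples is known to be of order $\sqrt d\,H\zeta$. We show that from ordinary episodes it is of order $d^{3/4}H\zeta$, up to logarithmic factors. Our algorithm has loss $O(d^{3/4}H\zeta)+\varepsilon$ after $\widetilde O(d^{9/2}H^4/\varepsilon^2)$ episodes, for any number of states and actions. It needs neither $\zeta$ nor a bound on the norms of features or weights, but it is not computationally efficient. A matching lower bound shows that any smaller exponent of $d$ can require exponentially many episodes.

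## 1 INTRODUCTION

Monte Carlo control alternates between estimating values from sampled returns and acting greedily on the estimates. In large problems the values are approximated by linear combinations of features. The resulting linear system is usually inconsistent, so the choice of fitting criterion matters.

Madhavan and Makwana (2021) observe that least squares favours states with large feature vectors. They propose a normalized criterion and use it inside a Monte Carlo control loop. Their analysis concerns the limit of the weights, which leaves open the quality of the resulting policy. We ask the general form of that question. **If the features fit the values within $\zeta$, how good a policy can any method learn from a polynomial number of episodes?**

**Illustrative example of error amplification:** Take unit vectors $\phi_1,\dots,\phi_N\in\mathbb R^d$ with pairwise inner products of size $O(\sqrt{\log N/d})$. Let a hidden action $j$ pay 1 and all others pay 0. The weight vector $\phi_j$ fits the rewards within $O(\sqrt{\log N/d})$, yet finding $j$ takes order $N$ trials. So a factor of about $\sqrt d$ is lost under every fitting criterion (Du et al., 2020; Lattimore et al., 2020).

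If a simulator can restart rollouts from chosen states, this factor is the whole price at each step. Without one, the learner must reach informative states by its own actions, guided by the same inexact features. We show that this costs a further factor of $d^{1/4}$.

### 1.1 Additional Related Work

Lattimore et al. (2020) attain the factor $\sqrt d$ with a generative model. Yin et al. (2022) and Weisz et al. (2022) study resets to previously visited states. The latter obtain loss $\widetilde O(\sqrt d\,H\zeta)$ in discounted problems with effective horizon $H$, and show that this is optimal.

The closest work is Weisz et al. (2023), who gave the first polynomial sample bound from ordinary episodes under our assumption. They use $\widetilde O(d^7H^{11}/\varepsilon^2)$ steps, with rewards in $[0,1]$ at each step. They assume norm bounds and a polynomially small $\zeta$, and do not determine how large $\zeta$ may be. We use their observation that changing a policy at one layer generates further nearly linear functions. Mhammedi (2024) gives an oracle-efficient algorithm for the same setting.

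The factor $\sqrt d$ is attainable from episodes when transitions are deterministic (Ke et al., 2026). It is also attainable when the error is measured by the inherent Bellman error (Zanette et al., 2020). Our lower bound shows that these guarantees do not extend to the general case. Episodes and resets were previously separated under a different assumption, a linear optimal value function with an action gap (Wang et al., 2021; Li et al., 2021).

We borrow several standard tools:

- the average Bellman error test (Jiang et al., 2017) and halving (Littlestone, 1988);
- maximum-volume row selection (Mikhalev and Oseledets, 2018);
- random isolation, in the spirit of Valiant and Vazirani (1986);
- the rank bound for perturbed identity matrices (Alon, 2009);
- polynomial set designs (Nisan and Wigderson, 1994).

Hiding a signal behind matching low-order moments, as our lower bound does, is familiar from statistical query lower bounds (Diakonikolas et al., 2017).

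### 1.2 Our Contributions

Theorem 1 gives loss $O(d^{3/4}H\zeta)+\varepsilon$ from polynomially many episodes. Theorem 2 shows that $2^k$ episodes cannot give loss below order $\min\{1,d^{3/4}H\zeta/k^5\}$. Together they determine the dependence on $d$, $H$ and $\zeta$ up to logarithms. As in Weisz et al. (2023), a polynomial bound may not depend on the number of states or actions.

#### 1.2.1 The Elimination Rule

The algorithm keeps a set of candidate value functions and runs the greedy policies of a few random candidates. It then tests every candidate on the recorded transitions. The main test asks whether the candidate's backups remain nearly linear when the next action is chosen by certain decision rules, which we call *probes*. Probes are only evaluated on data and are never executed.

#### 1.2.2 Intuition for the Exponent

Suppose each candidate has Bellman error $E$ under its own policy but passes all tests on the other policies' data. Evaluating one candidate at another's greedy action transfers about $E/\sqrt d$ of this error, because the candidates lie in $d$ dimensions. A linear fit can conceal another factor $\sqrt d$. This gives only $E\lesssim d\zeta$.

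Now suppose each next state matters to a fraction $1/K$ of the candidates. One probe can then combine $K$ of these comparisons on disjoint sets of states, which gives $E\lesssim d\zeta/\sqrt K$. On the other hand, shared states transfer a fraction $1/K$ of the error directly, and combining these comparisons gives $E\lesssim\sqrt{dK}\,\zeta$. The worst case is $K=\sqrt d$. Our lower bound realizes this case.

## 2 NOTATION AND PRELIMINARIES

An episodic MDP has finite state sets $\mathcal S_1,\dots,\mathcal S_H$, a finite action set and a fixed initial state $s_1$. A random start can be modelled by adding one layer. Transitions and rewards are random and unknown. Rewards are nonnegative and sum to at most 1 along every trajectory. The learner interacts only by running episodes from $s_1$.

A *decision rule* maps the states of one layer to distributions over actions. A policy has one rule per layer. We write $Q_h^\pi$, $V_h^\pi$ and $J(\pi)$ for its action values, state values and expected return. A star denotes optimal values, and the *loss* of $\pi$ is $J^*-J(\pi)$.

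The learner knows a feature map $\phi(s,a)\in\mathbb R^d$. Let $\mathcal F_h$ be the space of functions $(s,a)\mapsto\phi(s,a)^\top w$ on layer $h$. We add a terminal layer with $\mathcal F_{H+1}=\{0\}$.

**Assumption.** For some $\zeta\in[0,1]$, every policy $\pi$ and every $h$ satisfy
$$\min_{u\in\mathcal F_h}\|Q_h^\pi-u\|_\infty\le\zeta. \tag{1}$$

For $g\in\mathcal F_h$, put $\bar g(s)=\max_a g(s,a)$, and let $\pi_g(s)$ be the first maximizing action. For a rule $\sigma$, put $g(s,\sigma)=\sum_a\sigma(a\mid s)g(s,a)$. A *candidate* is a tuple $f=(f_1,\dots,f_H)$ with $f_h\in\mathcal F_h$. We set $f_{H+1}=0$ and write $\pi_f$ for its greedy policy.

Fix a default action $a^\circ$, and write $[T]=\{1,\dots,T\}$. Let $T$ and $m_0$ be the powers of two, and $D$ and $M$ the integers, given by
$$4d\le T<8d,\qquad \sqrt d\le T/m_0<2\sqrt d,\qquad D=4d+2,\qquad M=2H(T+D).$$

## 3 MAIN ALGORITHM AND ITS ANALYSIS

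**Probes.** Consider a list $g_1,\dots,g_T\in\mathcal F_{h+1}$, with repetitions allowed. Define the gains
$$G_t(s)=\bar g_t(s)-g_t(s,a^\circ)\ge0.$$
Let $A_m(s)$ be the $m$ indices with the largest gains at $s$, with ties broken by index. For $m\in\{m_0,2m_0,4m_0,\dots,T\}$ and $t,l\in[T]$, define a rule $\tau^m_{t,l}$ as follows.

- If $m=m_0$, it plays $\pi_{g_t}(s)$.
- If $m>m_0$, $l\in A_{m/2}(s)$ and $t\notin A_{m/2}(s)$, it plays $\pi_{g_l}(s)$ with probability $G_t(s)/G_l(s)$, where $0/0=0$.
- In all remaining cases it plays $a^\circ$.

A *probe* of the list is specified by $m$, $l$ and sets $K'\subseteq K\subseteq[T]$. At $s$ it follows $\tau^m_{t,l}$ if $K\cap A_m(s)=\{t\}$ for some $t\in K'$. Otherwise it plays $a^\circ$. A list has at most $T^23^T\le12^T$ probes.

Let $\varepsilon_0$ be the largest power of $1/2$ not exceeding $\varepsilon/(2000Hd^{3/4})$. The batch size $n$ is set in Proposition 3.1.

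> **Algorithm 1: Monte Carlo control by elimination**
>
> For $\zeta_0=1,\frac12,\frac14,\dots,\varepsilon_0$:
>
> 1. For each $h$, choose a $\zeta_0$-net of $\{g\in\mathcal F_h:\|g\|_\infty\le2\}$ in the supremum norm, of size at most $(5/\zeta_0)^d$. Let $\mathcal C$ be the product of these nets.
> 2. Repeat for $\lceil dH\log_2(5/\zeta_0)+\log_2(2/\delta)\rceil$ rounds, stopping early if $\mathcal C$ is empty:
>    - Draw $f^1,\dots,f^M$ independently and uniformly from $\mathcal C$.
>    - Run a batch of $n$ episodes of each $\pi_{f^t}$. Record its average return $\widehat J_t$ and, for each layer $h$, the empirical distribution $P_{t,h}$ of its transitions $(s,a,r,s')$.
>    - Keep only the $f\in\mathcal C$ that pass Algorithm 2 with $\eta=5\zeta_0$.
>
> Return the policy $\widehat\pi$ whose batch had the largest average return.

The nets exist by the usual volume bound in a normed space of dimension at most $d$. Below, $P[y]$ is the mean of $y$ under $P$.

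> **Algorithm 2: Test subroutine.** A candidate $f$ passes if all three conditions hold.
>
> **(V)** $\bar f_1(s_1)>\max_t\widehat J_t+360Hd^{3/4}\eta$.
>
> **(B)** $|P_{t,h}[f_h(s,a)-r-\bar f_{h+1}(s')]|\le\eta$ for all $t,h$.
>
> **(P)** For every $h$, every list drawn from $f_{h+1},f^1_{h+1},\dots,f^M_{h+1}$, and every probe $\sigma$ of that list, some $u\in\mathcal F_h$ satisfies
> $$\max_t|P_{t,h}[u(s,a)-r-f_{h+1}(s',\sigma)]|\le\eta.$$

*Remark 1.* The algorithm uses the features only through their span. It is unchanged by any invertible linear transformation of them, and large feature vectors do not affect its guarantee. This is our sense of scale invariance. Madhavan and Makwana (2021) instead consider rescaling individual equations.

### 3.1 Analysis of the Loss

**Theorem 1.** Assume (1), and let $\varepsilon,\delta\in(0,1)$. Algorithm 1 uses $\widetilde O(d^{9/2}H^4/\varepsilon^2)$ episodes, and with probability at least $1-\delta$,
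$$J^*-J(\widehat\pi)\le4000\,d^{3/4}H\zeta+\varepsilon.$$
Here $\widetilde O$ hides only powers of $\log(2dH/(\varepsilon\delta))$.

The proof uses three propositions. Consider the iteration of the outer loop with the smallest $\zeta_0\ge\zeta$, so that $\zeta_0\le2\zeta+\varepsilon_0$. Its initial set contains a candidate $f^*$ with $\|f^*_h-Q^*_h\|_\infty\le2\zeta_0$ for all $h$. Let $W=\widetilde O(d^2H^2)$ be the maximum number of batches in the whole algorithm.

**Proposition 3.1.** Take
$$n=\Big\lceil C_1\varepsilon_0^{-2}\big(T\log(12(M+1))+\log(HW/\delta)\big)\Big\rceil$$
for a large absolute constant $C_1$. With probability at least $1-\delta/2$, every batch estimates its policy's return within $\varepsilon_0$, and $f^*$ satisfies (B) and (P) in every round of this iteration.

*Proof.* Condition on the past and on the candidates drawn in a round. This fixes the probes used to test $f^*$.

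By the Bellman optimality equation, the variable in (B) has expectation at most $4\zeta_0$ in absolute value, under any policy.

For a probe $\sigma$, let $\pi'$ follow $\sigma$ at layer $h+1$ and act optimally elsewhere. Then
$$Q_h^{\pi'}(s,a)=\mathbb E[r+Q^*_{h+1}(s',\sigma)\mid s,a].$$
Choose $u\in\mathcal F_h$ within $\zeta$ of this function. The variable in (P) then has expectation at most $3\zeta_0$ in absolute value.

All these variables are bounded by 5 in absolute value. Including the return, there are at most $1+H+H(12(M+1))^T$ of them per batch. By Hoeffding's inequality and a union bound, all empirical means are within $\varepsilon_0\le\zeta_0$ of their expectations. ∎

The next statement is deterministic, and it is where the exponent arises.

**Proposition 3.2.** Let $P_1,\dots,P_{T+D}$ be finitely supported distributions of transitions at layer $h$. Let $u_t\in\mathcal F_h$ and $g_t\in\mathcal F_{h+1}$ for $t\in[T+D]$. Suppose that for every $l$:

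1. $|P_t[u_l(s,a)-r-\bar g_l(s')]|\le\eta$ for all $t\ne l$.
2. For every probe $\sigma$ of every list drawn from $g_1,\dots,g_{T+D}$, some $u\in\mathcal F_h$ satisfies $|P_t[u(s,a)-r-g_l(s',\sigma)]|\le\eta$ for all $t\ne l$.

Then some index $t$ satisfies $|P_t[u_t(s,a)-r-\bar g_t(s')]|\le360\,d^{3/4}\eta$.

*Proof.* See Appendix A. ∎

**Proposition 3.3.** Given the past, the expected size of $\mathcal C$ after a round is at most half its size before the round.

*Proof.* For the analysis, draw one more candidate $f^0$ uniformly from $\mathcal C$, with its own batch. The $M+1$ records are independent and identically distributed. Say that $l$ *survives* if $f^l$ passes Algorithm 2 on the other $M$ records. By symmetry all indices survive with the same probability, and this probability is the expected fraction of $\mathcal C$ that is kept.

At most one index has an average return strictly above all the others. By (V), every other survivor $l$ satisfies
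$$360Hd^{3/4}\eta<\bar f^l_1(s_1)-\widehat J_l=\sum_{h=1}^H P_{l,h}\big[f^l_h(s,a)-r-\bar f^l_{h+1}(s')\big].$$
The equality telescopes along each episode, because the actions are greedy for $f^l$.

Assign $l$ to a layer whose term exceeds $360d^{3/4}\eta$. If $T+D$ survivors shared a layer, then (B) and (P) would contradict Proposition 3.2. So there are at most $1+H(T+D-1)\le M/2$ survivors. ∎

*Proof of Theorem 1.* By Proposition 3.3 and Markov's inequality, the chosen iteration ends with $\mathcal C$ empty with probability at least $1-\delta/2$. Suppose this and the event of Proposition 3.1 both hold. Then $f^*$ was removed for failing (V). In that round,
$$J^*\le\bar f^*_1(s_1)+2\zeta_0\le\max_t\widehat J_t+1800Hd^{3/4}\zeta_0+2\zeta_0.$$
Also $\max_t\widehat J_t\le J(\widehat\pi)+\varepsilon_0$. The loss is therefore at most
$$2000Hd^{3/4}\zeta_0\le4000Hd^{3/4}\zeta+\varepsilon.$$
There are at most $Wn$ episodes, and $n=\widetilde O(d^{5/2}H^2/\varepsilon^2)$. ∎

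## 4 THE MATCHING LOWER BOUND

**Theorem 2.** There is an absolute constant $c>0$ with the following property. Let $k\ge4$ be an integer, $d\ge256k^2$, $H\ge256k^{5/2}$ and $\zeta\in(0,1]$. There is a family of MDPs satisfying (1), with common states, common features and $16^k$ actions, such that every learner using at most $2^k$ episodes has, on some member,
$$\Pr\left[J^*-J(\widehat\pi)\ge c\min\left\{1,\frac{d^{3/4}H\zeta}{k^5}\right\}\right]\ge\frac12.$$

### 4.1 Idea for the Construction

We start from transition weights that are linear in the features but slightly negative at some states, and we repair them in two ways.

For an ordinary action we add a parity function. This preserves the total mass, and orthogonality of the parities makes the repairs cheap to approximate.

For the hidden good action we delete the negative part. This increases the total mass, so only that action keeps the episode alive with certainty. The deleted part lies on states of low value, so the action values remain nearly linear.

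### 4.2 The Family of MDPs

Put $p=4k$ and $N=2^p$. Let $q\ge2$ be the largest power of two with $4p^2q^2\le d$. Then $q>\sqrt d/(4p)$.

Give each action $i\in[N]$ a distinct polynomial over $\mathbb F_q$ of degree less than $p$, and let $L_i\subseteq\mathbb F_q^2$ be its graph. Thus
$$|L_i|=q,\qquad |L_i\cap L_j|\le p\quad(i\ne j).$$

Also give each action a distinct set $I_i\subseteq[2p]$ of size $p$. For $x\in\{\pm1\}^{2p}$ define
$$z_i(x)=\sum_{t\in I_i}x_t,\qquad \chi_i(x)=\prod_{t\in I_i}x_t,\qquad \ell_i=\frac{z_i^2-2}{p-2},\qquad w_i=\ell_i+\frac{2\chi_i}{p-2}.$$
Expectations and densities on the cube refer to the uniform distribution.

Both $\ell_i$ and $w_i$ have mean 1. Since $4$ divides $p$, we have $\chi_i=1$ when $z_i=0$. Otherwise $z_i^2\ge4$. Hence $w_i\ge0$.

The positive part of $\ell_i$ is $\ell_i^+=\ell_i+\frac2{p-2}\mathbf 1\{z_i=0\}$. It vanishes when $z_i=0$ and has mean $1+\kappa$, where
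$$\kappa=\frac2{p-2}\binom p{p/2}2^{-p}\in[p^{-3/2},\,2/p].$$
Set
$$\gamma=\frac1{1+\kappa},\qquad \lambda=\frac{4p}{(1-\gamma)H}\le\frac{8p^{5/2}}H\le1.$$

Each layer after the first contains *hubs* $b\in\mathbb F_q^2$, *gates* $(b,x)$ and an absorbing dead state. Action $i$ is *open* at:

- the initial state;
- a hub $b$ with $b\in L_i$;
- a gate $(b,x)$ with $b\in L_i$ and $z_i(x)\ne0$.

Everywhere else it is *closed*. A closed action pays nothing and leads to the dead state.

Fix $R\in(0,1]$. In the MDP $\mathcal M_j$, for $j\in[N]$, an open action $i$ behaves as follows.

1. At the initial state or a gate before layer $H$, it moves to a uniformly random hub in $L_i$.
2. At a hub before layer $H$, it moves to the same hub in the next layer with probability $1-\lambda$. Otherwise a *trial* occurs.
   - If $i\ne j$, the trial leads to the dead state with probability $1-\gamma$. Otherwise it leads to a gate $(b,x)$, with $b$ uniform in $L_i$ and $x$ drawn independently with density $w_i$.
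   - If $i=j$, the trial always leads to a gate $(b,x)$, with $b$ uniform in $L_j$ and $x$ drawn independently with density $\gamma\ell_j^+$.
3. At layer $H$, it pays $R|L_i\cap L_j|/q$. There are no other rewards.

Always playing $j$ keeps $j$ open and earns $R$. Hence $J^*=R$.

### 4.3 Analysis of the Construction

**Proposition 4.1.** There is a feature map of dimension $d$, independent of $j$, for which every $\mathcal M_j$ satisfies (1) with error at most $C_2Rp^5/(Hd^{3/4})$. Here $C_2$ is an absolute constant.

*Proof.* See Appendix B. ∎

**Proposition 4.2.** For every learner using at most $2^k$ episodes, there is a $j$ such that $\mathbb E[J(\widehat\pi)]\le R/4$ in $\mathcal M_j$.

*Proof.* Let $\mathcal M_0$ treat every action as in the case $i\ne j$ and pay no reward. Append one episode of the output policy to the learner's run. Couple the runs in $\mathcal M_0$ and $\mathcal M_j$ so that they agree until a trial uses action $j$ or an episode reaches layer $H$ alive.

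In $\mathcal M_0$, every visit to a hub before layer $H$ leads to the dead state with probability at least $\lambda(1-\gamma)$. Gates are never consecutive, so an episode alive at layer $H$ has made at least $H/4$ such visits. This has probability at most $\exp(-\lambda(1-\gamma)H/4)\le2^{-p}$.

Each trial in $\mathcal M_0$ is fatal with probability $1-\gamma$. An episode therefore has at most $1/(1-\gamma)\le2p^{3/2}$ trials in expectation.

For uniformly random $j$, the coupling thus breaks with probability at most
$$(2^k+1)(1+2p^{3/2})2^{-p}\le1/4,$$
using $p=4k$ and $k\ge4$. If it does not break, the appended episode earns zero. ∎

*Proof of Theorem 2.* Choose $R=\min\{1,\zeta Hd^{3/4}/(C_2p^5)\}$. Proposition 4.1 gives (1). By Proposition 4.2 and Markov's inequality, the loss on some $\mathcal M_j$ is at least $R/2$ with probability at least $1/2$. ∎

*Remark 2.* The difficulty is not caused by poor scaling. Taking an Auerbach basis of each $\mathcal F_h$ in the supremum norm gives features of Euclidean norm at most 1 and approximating weights of norm at most $2d$.

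## 5 CONCLUSIONS AND DISCUSSION

Take $k$ of order $\log^2(dH/\zeta)$ in Theorem 2. Then $2^k$ eventually exceeds every fixed polynomial in $d$, $H$ and $1/\zeta$. So Theorem 1 is optimal up to logarithmic factors whenever its bound is nontrivial and $d$ and $H$ are at least polylogarithmic.

The result also separates episodes from simulators exponentially. Fix $0<\alpha<1/20$ and take
$$k=\lceil d^\alpha\rceil,\qquad H=\lceil256k^{5/2}\rceil,\qquad \zeta=\frac{k^5}{Hd^{3/4}}.$$
For large $d$, loss below a fixed constant requires more than $2^{d^\alpha}$ episodes. With a generative model, one can fit Monte Carlo returns backwards through the layers on an optimal design, as in Lattimore et al. (2020). Each fit has uniform error $O(\sqrt d\,\zeta)$ after polynomially many samples. The total loss is then $O(\sqrt d\,H\zeta)=O(d^{5\alpha-1/4})$, which tends to zero.

Two questions remain open. Algorithm 1 enumerates exponentially many candidates and probes, and we do not know whether its loss is attainable in polynomial time. Our lower bound uses more actions than episodes, so it does not exclude the factor $\sqrt d$ when the budget may grow polynomially with the number of actions.

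## REFERENCES

- Alon, N. (2009). Perturbed identity matrices have high rank: proof and applications. *Combinatorics, Probability and Computing*.
- Diakonikolas, I., Kane, D., and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.
- Du, S., Kakade, S., Wang, R., and Yang, L. (2020). Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*.
- Garnaev, A. and Gluskin, E. (1984). The widths of a Euclidean ball. *Doklady Akademii Nauk SSSR*, 277.
- Jiang, N., Krishnamurthy, A., Agarwal, A., Langford, J., and Schapire, R. (2017). Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*.
- Kashin, B. (1977). Diameters of some finite-dimensional sets and classes of smooth functions. *Izvestiya Akademii Nauk SSSR*, 41.
- Ke, Y., Zhang, Z., and Wang, R. (2026). Frozen policy iteration: computationally efficient RL under linear $Q^\pi$ realizability for deterministic dynamics. arXiv:2603.00716.
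- Lattimore, T., Szepesvári, C., and Weisz, G. (2020). Learning with good feature representations in bandits and in RL with a generative model. *ICML*.
- Li, G., Chen, Y., Chi, Y., Gu, Y., and Wei, Y. (2021). Sample-efficient reinforcement learning is feasible for linearly realizable MDPs with limited revisiting. *NeurIPS*.
- Littlestone, N. (1988). Learning quickly when irrelevant attributes abound. *Machine Learning*.
- Madhavan, R. and Makwana, H. (2021). Scale invariant Monte Carlo under linear function approximation with curvature based step-size. arXiv:2104.07361.
- Mhammedi, Z. (2024). Sample and oracle efficient reinforcement learning for MDPs with linearly-realizable value functions. arXiv:2409.04840.
- Mikhalev, A. and Oseledets, I. (2018). Rectangular maximum-volume submatrices and their applications. *Linear Algebra and its Applications*.
- Nisan, N. and Wigderson, A. (1994). Hardness vs randomness. *Journal of Computer and System Sciences*.
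- Valiant, L. and Vazirani, V. (1986). NP is as easy as detecting unique solutions. *Theoretical Computer Science*.
- Wang, Y., Wang, R., and Kakade, S. (2021). An exponential lower bound for linearly realizable MDPs with constant suboptimality gap. *NeurIPS*.
- Weisz, G., György, A., Kozuno, T., and Szepesvári, C. (2022). Confident approximate policy iteration for efficient local planning in $q^\pi$-realizable MDPs. *NeurIPS*.
- Weisz, G., György, A., and Szepesvári, C. (2023). Online RL in linearly $q^\pi$-realizable MDPs is as easy as in linear MDPs if you learn what to ignore. arXiv:2310.07811.
- Yin, D., Hao, B., Abbasi-Yadkori, Y., Lazić, N., and Szepesvári, C. (2022). Efficient local planning with linear function approximation. *ALT*.
- Zanette, A., Lazaric, A., Kochenderfer, M., and Brunskill, E. (2020). Learning near optimal policies with low inherent Bellman error. *ICML*.

# Appendices

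## A PROOF OF PROPOSITION 3.2

We first remove the linear part of each Bellman error. We then prove an inequality for many comparisons at once, and apply it separately to the lower-ranked and the top-ranked gains.

### A.1 Removing the linear part

Let $\mathcal L$ be the space of functions
$$u(s,a)+g(s',a^\circ)+\theta r,\qquad u\in\mathcal F_h,\quad g\in\mathcal F_{h+1},\quad \theta\in\mathbb R.$$
Its dimension is at most $2d+1=D/2$.

**Proposition A.1.** There is a set $\mathcal D$ of $D$ indices such that, for every $t\notin\mathcal D$, some $c_t\in\mathbb R^{\mathcal D}$ with $\|c_t\|_2\le1$ makes the functional
$$E_t=P_t-\sum_{v\in\mathcal D}c_{tv}P_v$$
vanish on $\mathcal L$.

*Proof.* Represent the restriction of $P_t$ to $\mathcal L$ by a vector $x_t$. Work in the span of these vectors, which has dimension $\rho\le D/2$. If $\rho=0$, take $c_t=0$.

Otherwise choose $\mathcal D$ to maximize the determinant of $\Gamma=\sum_{v\in\mathcal D}x_vx_v^\top$. This maximum is positive. Fix $t\notin\mathcal D$, and put
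$$\nu_v=x_v^\top(\Gamma+x_tx_t^\top)^{-1}x_v,\qquad v\in\mathcal D\cup\{t\}.$$
These numbers sum to $\rho$. Deleting $v$ from the enlarged set multiplies its determinant by $1-\nu_v$. By maximality $\nu_t$ is the smallest of them, so $\nu_t\le\rho/(D+1)<1/2$.

Set $c_{tv}=x_v^\top\Gamma^{-1}x_t$. Then $\sum_vc_{tv}x_v=x_t$, and the Sherman–Morrison formula gives
$$\|c_t\|_2^2=x_t^\top\Gamma^{-1}x_t=\frac{\nu_t}{1-\nu_t}\le1.\qquad∎$$

Relabel the indices outside $\mathcal D$ as $1,\dots,T$. From now on, gains, rankings and probes refer to the list $g_1,\dots,g_T$. Functions of a single state are evaluated at $s'$.

For $t\in[T]$, the function $u_t-r-\bar g_t$ differs from $-G_t$ by an element of $\mathcal L$. Hypothesis 1 and $\|c_t\|_1\le\sqrt D$ give
$$|P_t[u_t-r-\bar g_t]|\le|E_t[G_t]|+\sqrt D\,\eta. \tag{2}$$

### A.2 Many comparisons in one probe

Define
$$y^m_{t,l}(s)=\mathbf 1\{t\in A_m(s)\}\big(g_l(s,\tau^m_{t,l})-g_l(s,a^\circ)\big).$$

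**Proposition A.2.** For every $l\in[T]$ and $m\in\{m_0,2m_0,4m_0,\dots,T\}$,
$$\sum_{t\in[T]\setminus\{l\}}\big(E_t[y^m_{t,l}]\big)^2\le(22\eta)^2md.$$

*Proof.* Fix $K\subseteq[T]$. For $t\in K\setminus\{l\}$, put
$$y_t^K(s)=y^m_{t,l}(s)\,\mathbf 1\{K\cap A_m(s)=\{t\}\}.$$
Up to (3), all sums run over $K\setminus\{l\}$.

For signs $\xi_t\in\{\pm1\}$, let $Y_\xi=\sum_t\xi_ty_t^K$. Let $\sigma_+$ and $\sigma_-$ be the probes with parameters $m,l,K$ whose sets $K'$ consist of the indices with positive and negative signs, respectively. Then
$$Y_\xi=g_l(\cdot,\sigma_+)-g_l(\cdot,\sigma_-).$$

Apply hypothesis 2 to both probes and subtract. This gives $u\in\mathcal F_h$ with $|P_v[Y_\xi-u]|\le2\eta$ for every index $v\ne l$, including those in $\mathcal D$. Since $E_t[u]=0$, every real vector $b$ satisfies
$$\sum_t\xi_tb_tE_t[Y_\xi]\le2\eta\left(\sqrt{|K|}\,\|b\|_2+\sqrt D\,\Big\|\sum_t\xi_tb_tc_t\Big\|_2\right).$$

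Average over independent uniform signs. The left side becomes $\sum_tb_tE_t[y_t^K]$. The last norm has mean at most $\|b\|_2$, because $\|c_t\|_2\le1$. As $b$ is arbitrary,
$$\sum_t\big(E_t[y_t^K]\big)^2\le8\eta^2(|K|+D). \tag{3}$$

Now include each index of $[T]$ in $K$ independently with probability $1/m$. The set $A_m(s)$ has exactly $m$ elements at every state, so
$$\mathbb E_K[y_t^K(s)\mid t\in K]=(1-1/m)^{m-1}y^m_{t,l}(s).$$
The factor does not depend on $s$ and is at least $1/e$. Taking expectations in (3) and using Jensen's inequality,
$$\frac1{e^2m}\sum_{t\in[T]\setminus\{l\}}\big(E_t[y^m_{t,l}]\big)^2\le8\eta^2(T/m+D)\le64\eta^2d.$$
Finally, $64e^2<22^2$. ∎

### A.3 The lower-ranked gains

Let $m>m_0$. By the definition of $\tau^m_{t,l}$,
$$y^m_{t,l}=G_t\,\mathbf 1\{t\in A_m\setminus A_{m/2}\}\,\mathbf 1\{l\in A_{m/2}\}.$$
In particular $y^m_{t,t}=0$, and
$$G_t\,\mathbf 1\{t\in A_m\setminus A_{m/2}\}=\frac2m\sum_{l\ne t}y^m_{t,l}.$$

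For each $l$, Cauchy–Schwarz and Proposition A.2 give $\sum_{t\ne l}|E_t[y^m_{t,l}]|\le22\eta\sqrt{Tmd}$. Therefore
$$\frac1T\sum_t\big|E_t[G_t\mathbf 1\{t\in A_m\setminus A_{m/2}\}]\big|\le44\eta\sqrt{dT/m}.$$
Summing this geometric series over $m=2m_0,4m_0,\dots,T$,
$$\frac1T\sum_t\big|E_t[G_t\mathbf 1\{t\notin A_{m_0}\}]\big|\le\frac{44\eta\sqrt{dT/m_0}}{\sqrt2-1}\le152\,d^{3/4}\eta.$$

By Markov's inequality, there is a set $U\subseteq[T]$ with $|U|\ge T/2$ such that
$$\big|E_t[G_t\mathbf 1\{t\notin A_{m_0}\}]\big|\le304\,d^{3/4}\eta\qquad(t\in U). \tag{4}$$

### A.4 The top-ranked gains

Consider the matrix $B_{tl}=E_t[y^{m_0}_{t,l}]$ for $t,l\in U$. Its row $t$ evaluates the linear functional
$$g\longmapsto E_t\Big[\mathbf 1\{t\in A_{m_0}(s')\}\big(g(s',\pi_{g_t}(s'))-g(s',a^\circ)\big)\Big]$$
at the points $g_l\in\mathcal F_{h+1}$. So $B$ has rank at most $d$, and its diagonal is $B_{tt}=E_t[G_t\mathbf 1\{t\in A_{m_0}\}]$.

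Let $\mu=\min_{t\in U}|B_{tt}|$. We claim $\mu\le44d^{3/4}\eta$, and may assume $\mu>0$. Multiply row $t$ by $\mu/B_{tt}$ to obtain a matrix $B'$. Its diagonal entries equal $\mu$, and no entry has grown in absolute value.

The inequality $(\operatorname{tr}B')^2\le\operatorname{rank}(B')\|B'\|_F^2$ and Proposition A.2 give
$$|U|^2\mu^2\le d\,|U|\big(\mu^2+(22\eta)^2m_0d\big).$$
Since $|U|-d\ge T/4$ and $m_0/T\le d^{-1/2}$, we get $\mu^2\le(44\eta)^2d^{3/2}$, as claimed.

Take $t\in U$ attaining $\mu$. Combining this bound with (2) and (4),
$$|P_t[u_t-r-\bar g_t]|\le(44+304)d^{3/4}\eta+\sqrt D\,\eta\le360\,d^{3/4}\eta.\qquad∎$$

## B PROOF OF PROPOSITION 4.1

### B.1 The features

We use the following theorem of Kashin (1977), in the sharp form due to Garnaev and Gluskin (1984).

**Fact.** There is an absolute constant $C_0$ with the following property. For all positive integers $N$ and $d'$, some subspace $X\subseteq\mathbb R^N$ of dimension at most $d'$ satisfies
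$$\min_{v\in X}\|\psi-v\|_\infty\le C_0\sqrt{\frac{\log(1+N/d')}{d'}}\,\|\psi\|_2\qquad\text{for all }\psi\in\mathbb R^N.$$

Take $d'=\lfloor d/2\rfloor$. The factor multiplying $\|\psi\|_2$ is then at most $2C_0\sqrt{p/d}$.

All features vanish on closed actions. On an open pair $(s,i)$, they are:

1. $\mathbf 1\{s\text{ is the hub }b\}$, for each $b$;
2. $\mathbf 1\{s\text{ is a hub}\}\mathbf 1\{b\in L_i\}$ and $\mathbf 1\{s\text{ is not a hub}\}\mathbf 1\{b\in L_i\}$, for each $b$;
3. $\mathbf 1\{s\text{ is a hub}\}\mathbf 1\{b\in L_i\}\mathbf 1\{t,t'\in I_i\}$, for each $b$ and each $t<t'$ in $[2p]$;
4. $\mathbf 1\{s\text{ is a hub}\}v(i)$, for each $v$ in a basis of $X$.

Their number is at most $q^2(3+p(2p-1))+d/2\le2p^2q^2+d/2\le d$. We pad with zero features if necessary. None of them depends on $j$.

### B.2 Values are small where the hidden action is closed

Fix $\mathcal M_j$ and a policy $\pi$. Put $\beta=2p/(\kappa q)$.

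**Proposition B.1.** At every layer $h\ge2$, we have $V_h^\pi\le R\beta$ at hubs where $j$ is closed, and $V_h^\pi\le R(\beta+p/q)$ at gates where $j$ is closed.

*Proof.* All values are at most $R$. At layer $H$, actions other than $j$ pay at most $Rp/q$. We proceed by backward induction.

From a gate, an open action $i\ne j$ reaches a hub in $L_j$ with probability at most $p/q$. Its value is therefore at most $R(p/q+\beta)$.

From a hub outside $L_j$, an open action has value at most
$$(1-\lambda)R\beta+\lambda\gamma R(2p/q+\beta)=R\beta,$$
because $2p/q=\kappa\beta$ and $\gamma(1+\kappa)=1$. Closed actions have value zero. ∎

In particular,
$$V_h^\pi(b,x)\le\frac{3Rp}{\kappa q}\qquad\text{whenever }b\notin L_j\text{ or }z_j(x)=0. \tag{5}$$

### B.3 The nonlinear part has small Euclidean norm

The second group of features represents $Q^\pi$ exactly at layer $H$, at the initial state and at gates. It remains to treat an open action $i$ at a hub $b_0$ in a layer $h<H$. Writing $V=V^\pi_{h+1}$,
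$$Q_h^\pi(b_0,i)=(1-\lambda)V(b_0)+\frac{\lambda\gamma}q\sum_{b\in L_i}\mathbb E_x[\ell_i(x)V(b,x)]+\lambda\gamma\,\psi(i). \tag{6}$$
Here, with $\widehat V_b(i)=\mathbb E_x[\chi_i(x)V(b,x)]$,
$$\psi(i)=\frac2{(p-2)q}\sum_{b\in L_i}\widehat V_b(i)\quad(i\ne j),\qquad \psi(j)=\frac2{(p-2)q}\sum_{b\in L_j}\mathbb E_x[\mathbf 1\{z_j(x)=0\}V(b,x)].$$

Expanding the square in $\ell_i$ gives
$$\ell_i(x)=1+\frac2{p-2}\sum_{\substack{t<t'\\ t,t'\in I_i}}x_tx_{t'}.$$
So the first three groups of features represent the first two terms of (6) exactly.

For $i\ne j$, split the sum over $L_i$ into $L_i\cap L_j$ and $L_i\setminus L_j$. Cauchy–Schwarz gives
$$\Big(\sum_{b\in L_i}\widehat V_b(i)\Big)^2\le2p\sum_{b\in L_j}\widehat V_b(i)^2+2q\sum_{b\notin L_j}\widehat V_b(i)^2.$$
The parities $\chi_i$ are orthonormal, so $\sum_i\widehat V_b(i)^2\le\max_xV(b,x)^2$. Use $V\le R$ on $L_j$ and (5) outside it:
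$$\sum_{i\ne j}\Big(\sum_{b\in L_i}\widehat V_b(i)\Big)^2\le2pqR^2+2q^3\left(\frac{3Rp}{\kappa q}\right)^2\le\frac{20R^2p^2q}{\kappa^2}.$$
Hence $\big(\sum_{i\ne j}\psi(i)^2\big)^{1/2}\le18R/(\kappa\sqrt q)$.

For the remaining coordinate, (5) and $p\kappa\le2$ give $0\le\psi(j)\le3Rp/q\le6R/(\kappa\sqrt q)$. Therefore
$$\|\psi\|_2\le\frac{24R}{\kappa\sqrt q}.$$

By the Fact, the fourth group of features approximates the last term of (6) uniformly within
$$\lambda\cdot\frac{24R}{\kappa\sqrt q}\cdot2C_0\sqrt{\frac pd}\;\le\;\frac{768\,C_0Rp^5}{Hd^{3/4}},$$
where we used $\lambda\le8p^{5/2}/H$, $\kappa\ge p^{-3/2}$ and $q>\sqrt d/(4p)$. ∎
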